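# Stochastic diagonal estimation: a sharp lower bound and estimators that attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the diagonal of a matrix from matrix-vector products. Each entry must be found, with probability at least $1-\delta$, to within $\varepsilon$ times the 2-norm of the off-diagonal part of its row. Baston and Nakatsukasa [arXiv:2201.10684] showed that $2\ln(2/\delta)/\varepsilon^2$ Rademacher queries suffice. Let $z_\delta$ be the two-sided normal quantile and put $\bar s=\lceil z_\delta^2/\varepsilon^2\rceil$. We prove that, in sufficiently large dimension, no algorithm succeeds with fewer than $\bar s$ queries, even if it is adaptive and the matrix is positive definite and well conditioned. We show that $\bar s+2$ non-adaptive queries always suffice. Exactly $\bar s$ suffice if $\delta\le0.05$ and $\bar s\ge30$, if $\delta\le 0.01$ and $\bar s\ge 9$, or, for every $\delta$, if $\bar s$ exceeds an absolute constant. For example, the optimal dimension-independent number of queries for $\varepsilon=0.1$ and $\delta=0.05$ is 385. The optimal estimators use a query matrix with independent unit rows, and their analysis rests on a Gaussian tail comparison with constant one. We also show that, for fixed $\varepsilon,\delta$ and dimension $n\to\infty$, meeting the guarantee for all entries at once takes $(2\ln n-\ln\ln n+O(1))/\varepsilon^2$ queries.

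## 1 Introduction

The diagonal of a matrix $A\in\mathbb R^{n\times n}$ is often needed when $A$ is available only through products $A\mathbf v$. Examples include density matrices in electronic structure calculations [4] and Hessians in the training of neural networks [19]. The usual estimator, due to Bekas, Kokiopoulou and Saad [4], is

$$\mathbf D^s=\Big[\sum_{k=1}^s\mathbf v_k\odot A\mathbf v_k\Big]\oslash\Big[\sum_{k=1}^s\mathbf v_k\odot\mathbf v_k\Big],\tag{1}$$

where $\odot$ and $\oslash$ act entrywise. Its cost is the number $s$ of queries.

### The $(\varepsilon,\delta)$ guarantee

Let $\widetilde{\mathbf A}_i$ be row $i$ of $A$ with $A_{ii}$ removed. Baston and Nakatsukasa [3] studied the requirement

$$\Pr\big(|D_i-A_{ii}|>\varepsilon\|\widetilde{\mathbf A}_i\|_2\big)\le\delta.\tag{2}$$

They proved that (1) satisfies it with $s>2\ln(2/\delta)/\varepsilon^2$ Rademacher vectors, or, for $\varepsilon\le1$, with $s>4\log_2(\sqrt2/\delta)/\varepsilon^2$ Gaussian vectors. They asked how the cost depends on the query distribution, and whether the factor $\ln n$ from a union bound over the entries can be avoided.

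The central limit theorem suggests that $z_\delta^2/\varepsilon^2$ is roughly the right cost for (1), where $\Pr(|Z|>z_\delta)=\delta$ and $Z\sim N(0,1)$. It does not say whether an adaptive or nonlinear method can do better, nor how large the correction to the normal approximation must be.

### Contributions

We show that no method does better, and that in a wide range the correction can be made to vanish.

1. In large dimension every algorithm needs $\lceil z_\delta^2/\varepsilon^2\rceil$ queries to satisfy (2) for each $i$.
2. Normalising the *rows* of a Gaussian query matrix gives an estimator within two queries of this bound for all $\varepsilon$ and $\delta$. It attains the bound exactly if $\delta\le0.05$ and $\varepsilon\le0.36$, or if $\delta\le0.01$ and $\varepsilon\le0.9$.
3. This estimator or a variant attains the bound for every $\delta$, once the bound exceeds an absolute constant. Some restriction is needed, since the formula can fail when it predicts a single query.
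4. For fixed $\delta$ and small $\varepsilon$, the worst-case query bound for Gaussian vectors is better than that for Rademacher vectors. For the simultaneous guarantee the factor $\ln n$ is necessary, and we find its constant.

### Outline of this work

Sections 2 and 3 contain background and definitions, and Section 4 states the main theorem. Section 5 proves the lower bound. Sections 6 and 7 analyse the two estimators. Section 8 draws further consequences and Section 9 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf A_d$ for the diagonal of $A$ as a vector, $\kappa_2(A)$ for its condition number and $\preceq$ for the semi-definite order. The standard normal density is $\varphi$. We put $F(x)=\Pr(Z^2\le x)$ and $\bar F=1-F$, so that $\bar F(z_\delta^2)=\delta$.

### 2.2 Previous work

Hallman, Ipsen and Saibaba [9] gave further upper bounds for diagonal estimators. Dharangutte and Musco [7] removed the $\ln n$ factor from the 2-norm bound of [3]. Amsel et al. [1] proved that $\Omega(1/\varepsilon^2)$ adaptive queries are needed for the 2-norm guarantee at a fixed confidence level. Liaw, Mehta, Velegkas and Zhou [13] proved a maximum-norm lower bound for algorithms making at most $n/8$ queries. Their argument, like ours, finds the conditional law of the diagonal of a Gaussian matrix; conditioning on adaptive queries in this way is standard [16]. These lower bounds give orders of magnitude, not sharp constants.

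Our upper bounds compare a weighted sum with a Gaussian of equal variance. For random signs the best constant in such a tail comparison is about 3.18 [5]. For uniform variables He, Tkocz and Wyczesany [10] found it to be about 1.345, and conjectured that it is 1 beyond a certain threshold. Comparisons for norms of sums of spherical vectors, with constants greater than one, appear in [14, 15]. Theorem 4 below is an analogue of the conjecture in [10] for spheres in dimension at least nine. It does not settle that conjecture, which is the case of dimension three. Its proof borrows two ideas: lifting a sum to a rotationally invariant vector [12], and reducing a log-concave density to an extremal one [2].

### 2.3 Coordinates of a point on a sphere

The first $k<d$ coordinates of a uniform point on the unit sphere of $\mathbb R^d$ have density proportional to

$$(1-\|\mathbf x\|_2^2)^{(d-k-2)/2}\tag{3}$$

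on the unit ball. This is log-concave if $d\ge k+2$, and log-concavity is preserved by convolution. Let $U_d$ be the first coordinate, which has variance $1/d$. With $(\cdot)_k$ the rising factorial, its characteristic function is

$$\psi_d(x)=\sum_{k\ge0}\frac{(-x^2/4)^k}{k!\,(d/2)_k}.$$

Comparing coefficients gives

$$\psi_d'(x)=-\frac xd\,\psi_{d+2}(x),\qquad\psi_{d+2}(x)-\psi_d(x)=\frac{x^2}{d(d+2)}\,\psi_{d+4}(x).\tag{4}$$

## 3 Definitions and Estimators

### 3.1 Definitions

An *$s$-query algorithm* is a measurable randomised procedure that obtains at most $s$ products $A\mathbf v$ or $A^T\mathbf v$ and returns $\mathbf D\in\mathbb R^n$. Each query may depend on earlier answers, and computation is unrestricted.

**Definition 1.** Let $s_*(\varepsilon,\delta)$ be the least $s$ such that, for every $n$, some $s$-query algorithm satisfies (2) for every $A\in\mathbb R^{n\times n}$ and every $i$.

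### 3.2 Two estimators

Let $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^s$ be the rows of the query matrix $[\mathbf v_1,\dots,\mathbf v_s]$. If they are unit vectors, (1) becomes

$$D_i^s=A_{ii}+\sum_{j\ne i}A_{ij}\langle\mathbf u_i,\mathbf u_j\rangle.$$

The role of these inner products was already observed in [4].

**Definition 2.** The **spherical diagonal estimator** is (1) with independent rows, uniform on the unit sphere of $\mathbb R^s$.

For $s=1$ this is the Rademacher estimator. For $s=2$ the queries are the real and imaginary parts of a random phase vector [11].

**Definition 3.** For $s\ge9$, write $s=s_1+s_2+s_3$ with $|s_b-s/3|<1$, and put $p_b=s_b/s$ and $\gamma=s^{-1/8}$. Draw a label $B\in\{1,2,3\}$ with probabilities $p_b$. Form a unit vector from three independent blocks, where block $b$ is uniform on the sphere in $\mathbb R^{s_b}$ of radius $r_b(B)$, and

$$r_b(B)^2=(1-\gamma)p_b+\gamma\,\mathbf 1_{\{b=B\}}.$$

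The **three-block diagonal estimator** is (1) with independent rows of this kind.

Both estimators are exact in entry $i$ if $\widetilde{\mathbf A}_i=0$. Otherwise, conditionally on $\mathbf u_i$,

$$\frac{\sqrt s\,(D_i^s-A_{ii})}{\|\widetilde{\mathbf A}_i\|_2}=S:=\sum_{j\ne i}a_j\xi_j,\qquad\sum_j a_j^2=1,\tag{5}$$

where the $\xi_j=\sqrt s\,\langle\mathbf u_i,\mathbf u_j\rangle$ are independent and identically distributed. For the spherical estimator, $\xi_j$ has the law of $\sqrt s\,U_s$. The event in (2) is $|S|>\varepsilon\sqrt s$.

## 4 Comparing the Quality of Estimators

**Theorem 1.** *Let $\varepsilon>0$, $0<\delta<1$ and $\bar s=\lceil z_\delta^2/\varepsilon^2\rceil$. Then*

$$\bar s\le s_*(\varepsilon,\delta)\le\bar s+2.$$

*Moreover $s_*(\varepsilon,\delta)=\bar s$ in each of the following cases:*

*(a) $\delta\le0.05$ and $\bar s\ge30$;*

*(b) $\delta\le0.01$ and $\bar s\ge9$;*

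*(c) $\bar s\ge s_0$, where $s_0$ is an absolute constant.*

We do not compute $s_0$. Table 1 compares this result with the earlier bounds.

**Table 1.** *Query counts for (2), valid in every dimension.*

| Method | Number of queries | $\varepsilon=0.1,\ \delta=0.05$ |
|---|---|---|
| Gaussian, bound of [3] for $\varepsilon\le1$ | $4\log_2(\sqrt2/\delta)/\varepsilon^2$ suffice | 1929 |
| Rademacher, bound of [3] | $2\ln(2/\delta)/\varepsilon^2$ suffice | 738 |
| Spherical, in cases (a) and (b) | $\lceil z_\delta^2/\varepsilon^2\rceil$ suffice | 385 |
| Any algorithm | $\lceil z_\delta^2/\varepsilon^2\rceil$ are necessary | 385 |

## 5 A lower bound for all algorithms

Let $E_i$ be the event $|D_i-A_{ii}|\le\varepsilon\|\widetilde{\mathbf A}_i\|_2$.

**Theorem 2.** *Let $n>2s$, $n\varepsilon^2\ge2$, $0<\eta\le1$ and $\kappa>1$, and put*

$$x=\frac{(1+\eta)\,\varepsilon^2s}{1-2s/n}.$$

*Every $s$-query algorithm satisfies*

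$$\inf_A\min_i\Pr(E_i)\le F(x)+e^{-n\eta^2/8},\qquad\inf_A\Pr\Big(\bigcap_{i=1}^nE_i\Big)\le F(x)^n+ne^{-n\eta^2/8},$$

*where $A$ ranges over symmetric positive definite $n\times n$ matrices with $\kappa_2(A)\le\kappa$.*

The proof has three steps: we choose a random matrix, bound the conditional covariance of its diagonal, and show that the best use of the queries is to spread them evenly over the entries.

*Proof.*

**Step 1: A Gaussian matrix.** Fix $\theta\in(0,1)$. Let $A=\mu I+X$, where $X$ is symmetric with density proportional to

$$\exp\big(-\tfrac14\|X\|_F^2+\tfrac\theta4\|\mathbf X_d\|_2^2\big).$$

The entries above the diagonal are independent $N(0,1)$ variables, and the diagonal entries have variance $2/(1-\theta)$. Condition on the algorithm's own randomness. Since $A$ is symmetric, we may assume that it makes exactly $s$ orthonormal queries, all to $A$.

Let $P$ be the orthogonal projector onto their span, and put $\Pi=I-P$ and $h_i=P_{ii}$. Thus $\sum_ih_i=s$.

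Each query is determined by earlier answers, and its answer is linear in $A$. By induction, the law of $A$ given all the answers is the same as if the realised queries had been fixed in advance. It is therefore Gaussian on a translate of $\mathcal S=\{X=X^T:XP=0\}$, with the quadratic form above restricted to $\mathcal S$.

**Step 2: The conditional covariance.** Give $\mathcal S$ the Frobenius inner product and define $L:\mathcal S\to\mathbb R^n$ by $LX=\mathbf X_d$. Then $L^*\mathbf w=\Pi\operatorname{diag}(\mathbf w)\Pi$. Hence $K:=LL^*=\Pi\odot\Pi$, and $0\preceq K\preceq I$. The conditional covariance of $\mathbf A_d$ is

$$C=2L(I-\theta L^*L)^{-1}L^*=\frac2\theta\big[(I-\theta K)^{-1}-I\big].$$

By the Schur product theorem,

$$K=I-2\operatorname{diag}(h_i)+P\odot P\succeq I-2\operatorname{diag}(h_i).$$

With $y_i=(1-\theta)/2+\theta h_i$, this gives $0\prec I-\theta K\preceq2\operatorname{diag}(y_i)$. Therefore

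$$C\succeq\operatorname{diag}\Big(\frac{1-2y_i}{\theta y_i}\Big).$$

So the entries $A_{ii}$ with $y_i<1/2$ are, conditionally, sums of mutually independent centred Gaussians of variances $(1-2y_i)/y_i$ and the coordinates of an independent vector.

Put $c=(1+\eta)n\varepsilon^2\ge2$, and define

$$\Psi(y)=F\Big(\frac{cy}{1-2y}\Big)\quad(0\le y<\tfrac12),\qquad\Psi(y)=1\quad(y\ge\tfrac12).$$

An interval of given length has the largest Gaussian measure when it is centred. Conditioning also on the independent vector, we obtain for any index set $J$

$$\Pr\big(|D_i-A_{ii}|^2\le c\text{ for all }i\in J\ \big|\text{ answers}\big)\le\prod_{i\in J}\Psi(y_i).\tag{6}$$

**Step 3: Concavity.** We have $F''(u)/F'(u)=-\frac12(1+1/u)$. Writing $p=1-2y\in(0,1)$, the inequality $\Psi''(y)\le0$ reduces to

$$\frac c{2p}+\frac1{1-p}\ge4,$$

which holds because $c\ge2$. As $\Psi$ is also continuous and nondecreasing, it is concave on $[0,\infty)$.

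The average $\bar y$ of the $y_i$ equals $(1-\theta)/2+\theta s/n$, whatever the algorithm does. Jensen's inequality and the arithmetic-geometric mean inequality give

$$\frac1n\sum_i\Psi(y_i)\le\Psi(\bar y),\qquad\prod_i\Psi(y_i)\le\Psi(\bar y)^n.$$

Finally, $\|\widetilde{\mathbf A}_i\|_2^2\sim\chi^2_{n-1}$ exceeds $(1+\eta)n$ with probability at most $e^{-n\eta^2/8}$. Outside that event, $E_i$ implies $|D_i-A_{ii}|^2\le c$. By (6), on average over $A$,

$$\frac1n\sum_i\Pr(E_i)\le\Psi(\bar y)+e^{-n\eta^2/8},\qquad\Pr\Big(\bigcap_iE_i\Big)\le\Psi(\bar y)^n+ne^{-n\eta^2/8}.$$

These bounds do not depend on $\mu$. As $\mu\to\infty$, $A$ is positive definite with $\kappa_2(A)\le\kappa$ with probability tending to one. Letting $\theta\to1$ afterwards gives $\Psi(\bar y)\to F(x)$. ∎

### Implications

Take $\eta=n^{-1/4}$ and let $n\to\infty$. Any $s$ admissible in Definition 1 must satisfy $1-\delta\le F(\varepsilon^2s)$, so $s_*\ge\bar s$. For $\varepsilon=0.1$ and $\delta=0.05$, the theorem with $\eta=0.01$ already requires at least 380 queries when $n=10^6$.

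## 6 Spherical diagonal estimator

Throughout this section $S$ is the sum (5), with the $\xi_j$ distributed as $\sqrt s\,U_s$.

### 6.1 A bound for all parameters

**Theorem 3.** *For $s\ge3$ and $\varepsilon>0$, we have $\Pr(|S|>\varepsilon\sqrt s)\le\bar F\big(\varepsilon^2(s-\tfrac32)\big)$.*

*Proof.* The density of $U_s$ is $c_s(1-x^2)^{(s-3)/2}$, where $c_s=\Gamma(s/2)/(\sqrt\pi\,\Gamma((s-1)/2))$. The numbers $\rho_s=2\pi c_s^2/(s-\frac32)$ tend to one and satisfy

$$\frac{\rho_{s+2}}{\rho_s}=\frac{s^3-\frac32s^2}{s^3-\frac32s^2+\frac12}<1.$$

Hence $\rho_s>1$. That is, the density of $U_s$ at zero exceeds that of $G\sim N(0,1/(s-\frac32))$.

The logarithm of the ratio of the two densities is concave in $x^2$ on $[0,1)$. Their difference thus changes sign once on $(0,\infty)$, and $|U_s|$ is stochastically smaller than $|G|$.

Following Birnbaum [6], replace the summands of $S/\sqrt s$ one at a time by independent variables $a_jG_j$. At each stage the sum $R$ of the other terms is symmetric and log-concave. So $\Pr(|R+y|>\varepsilon)$ is a nondecreasing function of $|y|$, and no replacement decreases the tail. The final sum has the law of $G$. ∎

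### 6.2 A tail comparison with constant one

**Theorem 4.** *Let $t>0$. Suppose that $s\ge30$ and $t^2\ge3.84$, or that $s\ge9$ and $t^2\ge6$. Then*

$$\Pr(|S|>t)\le\Pr(|Z|>t).$$

We interpolate between $S$ and $Z$. The derivative along the path involves third derivatives of certain densities, whose signs can be read from a five-dimensional lift.

*Proof.* Put $(d,T)=(30,3.84)$ in the first case and $(d,T)=(9,6)$ in the second.

**Step 1: Interpolation.** Let $\phi$ and $\phi_*$ be the characteristic functions of $\sqrt s\,U_s$ and of $\xi_*=\sqrt s\,U_{s+4}$. By (4),

$$\phi'(\omega)+\omega\phi(\omega)=-\frac{\omega^3}{s+2}\,\phi_*(\omega).\tag{7}$$

Take $\xi_*$ and $Z$ independent of each other and of the $\xi_j$. For $0\le r<1$ put

$$Y_r=rS+\sqrt{1-r^2}\,Z.$$

Let $Y_{j,r}$ be the same sum with $\xi_j$ replaced by $\xi_*$. It has variance at most one and a smooth density $f_{j,r}$. Differentiating $e^{-(1-r^2)\omega^2/2}\prod_j\phi(ra_j\omega)$ and using (7) gives

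$$\frac{d}{dr}\mathbb Ee^{\mathrm i\omega Y_r}=-\frac{r^3\omega^4}{s+2}\sum_ja_j^4\,\mathbb Ee^{\mathrm i\omega Y_{j,r}}.$$

Fourier inversion, followed by integration over $(t,\infty)$, yields

$$\frac d{dr}\Pr(Y_r>t)=\frac{r^3}{s+2}\sum_ja_j^4\,f'''_{j,r}(t).$$

Now $Y_0=Z$ and $Y_r\to S$ as $r\to1$, and $S$ is symmetric and has no atoms. It therefore suffices to show that $f'''(t)\le0$ for each $f=f_{j,r}$.

**Step 2: Lifting to five dimensions.** Every summand of $Y_{j,r}$ is the first coordinate of a rotationally invariant vector in $\mathbb R^d$, namely a Gaussian vector or a scaled projection of a point on a sphere. Let $\mathbf X$ be the sum of these independent vectors.

By (3), the first five coordinates of each summand have a log-concave law. Those of $\mathbf X$ therefore have a density $g(\|\mathbf x\|_2)$ with $g$ smooth, positive, nonincreasing and log-concave. Integrating out four coordinates, for $x>0$ we obtain

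$$f(x)=2\pi^2\int_x^\infty(\rho^2-x^2)\rho\,g(\rho)\,d\rho,\qquad f'''(x)=4\pi^2x\,\big(3g(x)+xg'(x)\big).$$

The function $-xg'(x)/g(x)$ is nondecreasing and runs from $0$ to $\infty$. Let it equal $3$ at $x_0$. Then $f'''\le0$ on $[x_0,\infty)$, and it remains to prove that $x_0^2\le T$.

**Step 3: An extremal profile.** Put $m=(d-7)/2\ge1$ and $R=\|\mathbf X\|_2$. By (3), $g(\sqrt v)$ is a constant multiple of

$$\mathbb E\big[R^{-5}(1-v/R^2)_+^m\big].$$

Its $m$th root is the $L^m$ norm of a nonnegative convex function of $v$, so is convex by Minkowski's inequality.

Let $w(y)=g(x_0y)/g(x_0)$, so that $w(1)=1$ and $w'(1)=-3$. Define

$$\bar w(y)=\begin{cases}e^{3(1-y)},&0\le y\le1,\\[2pt]\big(1-\frac3{2m}(y^2-1)\big)_+^m,&y\ge1.\end{cases}$$

We claim that $\bar w/w$ is nonincreasing. On $[0,1]$, log-concavity gives $-w'/w\le3=-\bar w'/\bar w$. For $y\ge1$, consider the convex function $q(v)=w(\sqrt v)^{1/m}$ and its tangent $\bar q$ at $v=1$. Where $\bar q>0$, we have $\bar q(v)=\bar w(\sqrt v)^{1/m}$, as well as $q\ge\bar q$ and $0\le-q'\le-\bar q'$. Thus $-q'/q\le-\bar q'/\bar q$, which proves the claim.

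Reweighting by a nonincreasing function cannot increase the mean of $y^2$. The first five coordinates of $\mathbf X$ each have variance at most one, so

$$5\ge x_0^2\,\frac{\int_0^\infty y^6w\,dy}{\int_0^\infty y^4w\,dy}\ge x_0^2\,\frac{\int_0^\infty y^6\bar w\,dy}{\int_0^\infty y^4\bar w\,dy}.$$

It is therefore enough to show that $\int_0^\infty(Ty^2-5)y^4\bar w\,dy\ge0$.

**Step 4: Evaluation.** On $[0,1]$,

$$\int_0^1y^4\bar w\,dy=\frac{24}{243}(e^3-16.375)<0.3665,\qquad\int_0^1y^6\bar w\,dy=\frac{720}{2187}(e^3-19.4125)>0.2215.$$

On $[1,\infty)$ substitute $y^2=1+v$. The function $T(1+v)^{5/2}-5(1+v)^{3/2}$ has second derivative at least $\frac{15}4(T-1)$ for $v\ge0$. By Taylor's theorem this part of the integral is at least

$$\frac12\Big[(T-5)\mu_0+\frac52(T-3)\mu_1+\frac{15}8(T-1)\mu_2\Big],$$

where

$$\mu_k=\int_0^\infty v^k\Big(1-\frac{3v}{2m}\Big)_+^mdv=\frac{k!\,(2m/3)^{k+1}}{(m+1)_{k+1}}.$$

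The resulting lower bounds are as follows.

| $(d,T)$ | $\mu_0,\ \mu_1,\ \mu_2$ | Integral over $[0,1]$ | Integral over $[1,\infty)$ |
|---|---|---|---|
| $(30,\,3.84)$ | $0.6133\ldots,\ 0.3483\ldots,\ 0.3683\ldots$ | $>-0.982$ | $>0.990$ |
| $(9,\,6)$ | $1/3,\ 2/27,\ 2/81$ | $>-0.504$ | $>0.560$ |

The total is positive in both cases. ∎

### Implications

Theorem 3 gives $s_*\le\max\{3,\lceil z_\delta^2/\varepsilon^2+\frac32\rceil\}\le\bar s+2$.

For cases (a) and (b) of Theorem 1, take $s=\bar s$ and $t=\varepsilon\sqrt s\ge z_\delta$. Since $z_{0.05}^2>3.84$ and $z_{0.01}^2>6$, Theorem 4 bounds the failure probability by $\bar F(t^2)\le\delta$.

## 7 Estimation at every confidence level

It remains to treat large $s$ and $t\le2$. The spherical variables have a negative fourth cumulant. This lowers the tail for $t>\sqrt3$ but raises it for $t<\sqrt3$. The three-block estimator is designed to reverse that sign.

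**Theorem 5.** *There is an absolute constant $s_0$ such that, for $s\ge s_0$, the sum (5) satisfies $\Pr(|S|>t)\le\Pr(|Z|>t)$*

- *for the spherical estimator, if $t\ge\sqrt3$;*
- *for the three-block estimator, if $0<t\le\sqrt3$.*

We need two lemmas.

**Lemma 1.** *For $d\ge3$ and real $\omega$, we have $|\psi_d(\sqrt d\,\omega)|\le(1+\omega^2/d)^{-d/12}$.*

*Proof.* Let $x\ge0$. In $\psi_d(x)=c_d\int_{-1}^1e^{\mathrm ixu}(1-u^2)^{(d-3)/2}du$, deform the path to $u=v+\mathrm i\eta(1-v^2)$, with $\eta\ge0$. Both $|du/dv|$ and $|1-u^2|/(1-v^2)$ are at most $1+2\eta^2$. Hence

$$|\psi_d(x)|\le(1+2\eta^2)^{(d-1)/2}\,\mathbb Ee^{-x\eta(1-U_d^2)}.$$

Multiplying $1-U_d^2$ by an independent $\chi^2_d$ variable produces a $\chi^2_{d-1}$ variable. By Jensen's inequality, the expectation is thus at most $(1+2\eta x/d)^{-(d-1)/2}$.

Put $y=x/d$ and $\eta=\frac12\min(y,1)$. Then

$$\frac{1+2\eta^2}{1+2\eta y}\le(1+y^2)^{-1/4}.$$

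For $y\le1$ this is $1+y^2/2\le(1+y^2)^{3/4}$, and for $y\ge1$ it follows from $(1+y)^4\ge8y(1+y^2)$. Finally, $(d-1)/8\ge d/12$. ∎

The next lemma is an Edgeworth expansion whose error is uniform in the weights and small enough to determine a sign.

**Lemma 2.** *For each $s$, let $\xi$ be a symmetric variable with characteristic function $\phi$. Suppose that, as $s\to\infty$,*

*(i) $|\phi(\omega)|\le(1+\omega^2/s)^{-s/24}$ for all real $\omega$;*

*(ii) $\ln\phi(\omega)=-\omega^2/2+\alpha\omega^4-\beta\omega^6+o(\beta)\,\omega^8$, uniformly for $|\omega|\le s^{1/20}$;*

*(iii) $|\alpha|\le s^{-1/2}$, $\ \beta\ge\max(5\alpha^2,s^{-3})$ and $\beta=o(|\alpha|)$.*

*Then for all large $s$, every sum $S=\sum a_j\xi_j$ of independent copies with $\sum a_j^2=1$ satisfies $\Pr(|S|>t)\le\Pr(|Z|>t)$ whenever $0<t\le2$ and $\alpha(t^2-3)\le0$.*

*Proof.* All estimates below are uniform in the weights. Put $a=\max|a_j|$, $N=s/a^2$ and $\Sigma_k=\sum a_j^k$. Then

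$$\Sigma_8\le\Sigma_6\le\Sigma_4\le a^2,\qquad\Sigma_4^2\le\Sigma_6,\qquad\beta\Sigma_6\ge N^{-3}.$$

For $|\omega|\le N^{1/20}$, assumption (ii) applies to each $a_j\omega$. The characteristic function of $S$ is then $\phi_S=e^{-\omega^2/2+W}$, where

$$W=\alpha\Sigma_4\omega^4-\beta\Sigma_6\omega^6+o(\beta\Sigma_6)\omega^8=O(N^{-1/10}).$$

Expanding $e^W$ to second order and using (iii), we get

$$\phi_S(\omega)=e^{-\omega^2/2}\Big[1+\alpha\Sigma_4\omega^4-\beta\Sigma_6\omega^6+\tfrac12\alpha^2\Sigma_4^2\omega^8+o(\beta\Sigma_6)(1+\omega^{24})\Big].$$

For $|\omega|>N^{1/20}$, use (i) and the inequality $1+a_j^2\omega^2/s\ge(1+\omega^2/N)^{a_j^2/a^2}$. They give $|\phi_S|\le(1+\omega^2/N)^{-N/24}$. This bound decreases with $N$, so for each fixed $k$ it is $O(\omega^{-2k})$ once $N\ge24k$. Its integral over this range is therefore $o(N^{-3})$, and the same is true of the Gaussian terms.

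Fourier inversion now gives the density of $S$, with uniform error $o(\beta\Sigma_6)$, as $\varphi$ times a combination of Hermite polynomials. Integrating over $[-t,t]$, uniformly for $0<t\le2$,

$$\frac{\Pr(|S|>t)-\Pr(|Z|>t)}{2t\varphi(t)}=\alpha\Sigma_4(t^2-3)+\beta\Sigma_6\,q_1(t)+\tfrac12\alpha^2\Sigma_4^2\,q_2(t)+o(\beta\Sigma_6),$$

where $q_1=t^4-10t^2+15$ and $q_2=t^6-21t^4+105t^2-105$.

The first term is nonpositive. The others total at most $\beta\Sigma_6\,(q_1+|q_2|/10+o(1))$. At $t^2=3$ we have $q_1+|q_2|/10=-6+4.8<0$, which settles a fixed neighbourhood of $t=\sqrt3$. Outside that neighbourhood the first term dominates, since $\beta\Sigma_6=o(|\alpha|\Sigma_4)$. ∎

*Proof of Theorem 5.* By Theorem 4 we may assume that $t\le2$.

**Step 1: The spherical estimator.** The product formula for Bessel functions [18, §15.41] gives $\psi_d(\sqrt d\,\omega)=\prod_k(1-b_k\omega^2)$ with all $b_k>0$. Comparison with the power series yields

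$$\sum b_k=\frac12,\qquad\sum b_k^2=\frac1{2(d+2)},\qquad\sum b_k^3=\frac1{(d+2)(d+4)}.$$

In particular $b_k\le d^{-2/3}$. So for complex $\omega$ with $|\omega|^2\le d^{2/3}/2$,

$$\ln\psi_d(\sqrt d\,\omega)=-\frac{\omega^2}2-\frac{\omega^4}{4(d+2)}-\frac{\omega^6}{3(d+2)(d+4)}+O(d^{-8/3}|\omega|^8).\tag{8}$$

With $d=s$ this gives (ii) and (iii), since $5\alpha^2/\beta\to15/16$. Lemma 1 gives (i). As $\alpha<0$, Lemma 2 covers $\sqrt3\le t\le2$.

**Step 2: The three-block estimator.** Condition on $\mathbf u_i$, with label $B$, and let $B'$ be the label of $\mathbf u_j$. The law of $\xi_j$ depends only on $B$, and its characteristic function is

$$\phi(\omega)=\mathbb E_{B'}\prod_{b=1}^3\psi_{s_b}(\sqrt{s_b}\,\sigma_b\omega),\qquad\sigma_b^2=\frac{r_b(B)^2r_b(B')^2}{p_b}.$$

Expanding the product $r_b(B)^2r_b(B')^2$ gives

$$\sum_b\sigma_b^2=1+\gamma^2\zeta,\qquad\zeta=\frac{\mathbf 1_{\{B'=B\}}}{p_B}-1.$$

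Here $\mathbb E\zeta=0$, so $\xi_j$ has variance one. Also $\mathbb E\zeta^2\to2$ and $\mathbb E\zeta^3\to2$.

For large $s$ we have $\sigma_b^2\ge p_b/2$. Lemma 1 then gives $|\phi|\le(1+\omega^2/(2s))^{-s/12}$, which implies (i).

Put $y=\gamma^2\omega^2=s^{-1/4}\omega^2$. On the complex disc $|y|\le1/10$ we have $|\omega|^4/s=O(s^{-1/2})$. So (8) gives, uniformly on this disc,

$$\ln\big(\phi(\omega)e^{\omega^2/2}\big)=\ln\mathbb Ee^{-\zeta y/2}+o(1).$$

Both logarithms are bounded analytic functions of $y$. On the left the constant and linear Taylor coefficients vanish, because the variance is one. Cauchy's estimates now give (ii), with remainder $O(s^{-1})\omega^8$ and

$$\alpha\sim\frac{\gamma^4\,\mathbb E\zeta^2}8\sim\frac{s^{-1/2}}4,\qquad\beta\sim\frac{\gamma^6\,\mathbb E\zeta^3}{48}\sim\frac{s^{-3/4}}{24}.$$

These satisfy (iii), and $\alpha>0$. Lemma 2 therefore covers $t\le\sqrt3$ for each of the three values of $B$. ∎

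### Implications

If $\bar s\ge s_0$, take $s=\bar s$ and choose the estimator according to the value of $t=\varepsilon\sqrt s$. Its failure probability is at most $\bar F(t^2)\le\delta$. This proves case (c) and completes the proof of Theorem 1.

## 8 Further consequences

### 8.1 Rademacher vs Gaussian vectors

Let $s_G$ be the least integer such that (1) with Gaussian vectors satisfies (2) for all $s\ge s_G$, all $A$ and all $i$. Define $s_R$ likewise for Rademacher vectors. These are the best possible versions of the two bounds in [3].

**Proposition 1.** *For all $\varepsilon$ and $\delta$,*

$$\frac{z_\delta^2}{\ln(1+\varepsilon^2)}\le s_G\le\frac{z_\delta^2}{\varepsilon^2}+\frac{z_\delta^2+3}2.$$

*For fixed $\delta$ and all sufficiently small $\varepsilon$,*

$$s_R\ge\frac{z_\delta^2}{\varepsilon^2}+\frac1{2\varepsilon}-2.$$

*Proof.* By [3, §5], the Gaussian estimator fails with probability $\Pr(Z^2>\varepsilon^2\chi_s^2)$ whenever $\widetilde{\mathbf A}_i\ne0$, with the two variables independent. Wallace's bounds for Student's distribution [17] place this between $\bar F(s\ln(1+\varepsilon^2))$ and $\bar F((s-\frac12)\ln(1+\varepsilon^2))$. Now use $1/\ln(1+\varepsilon^2)\le\varepsilon^{-2}+\frac12$.

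For Rademacher vectors take a row with a single off-diagonal entry, equal to one. The error is $W_s/s$, where $W_s$ is a sum of $s$ independent signs. Choose an integer $k$ with $\frac12\le k-z_\delta^2/\varepsilon<\frac32$. Let $s$ be the largest integer below $k/\varepsilon$ with the parity of $k$. Then $s\ge z_\delta^2/\varepsilon^2+1/(2\varepsilon)-2$, and the estimator fails when $|W_s|\ge k$.

The normal approximation with continuity correction [8, §XVI.4] gives

$$\Pr(|W_s|\ge k)=\bar F\big((k-1)^2/s\big)+o(s^{-1/2}).$$

Here $s^{-1/2}=O(\varepsilon)$ and $(k-1)^2/s=\varepsilon(k-2)+O(\varepsilon^2)\le z_\delta^2-\varepsilon/2+O(\varepsilon^2)$. So the failure probability exceeds $\delta$ for small $\varepsilon$. ∎

Thus, for fixed $\delta$ and $\varepsilon\to0$, Gaussian vectors exceed the optimum by a bounded number of queries, while the excess for Rademacher vectors is unbounded. This reverses the order of the two bounds in [3].

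### 8.2 The entire diagonal

Let $s_{\rm all}(n)$ be the least number of queries with which an algorithm achieves $\Pr(\bigcap_iE_i)\ge1-\delta$ for every $n\times n$ matrix.

**Corollary 1.** *Fix $\varepsilon$ and $\delta$, and put $\lambda=-\ln(1-\delta)$. As $n\to\infty$,*

$$\frac{z_{\lambda/n}^2}{\varepsilon^2}-o(1)\le s_{\rm all}(n)\le\Big\lceil\frac{z_{\delta/n}^2}{\varepsilon^2}\Big\rceil.$$

*In particular, $s_{\rm all}(n)=(2\ln n-\ln\ln n+O(1))/\varepsilon^2$.*

*Proof.* The upper bound follows from Theorem 1(b) and a union bound. It shows that $s=s_{\rm all}(n)=O(\ln n)$.

Apply Theorem 2 with $\eta=n^{-1/4}$, so that $x=\varepsilon^2s+o(1)$. We obtain $1-\delta\le e^{-n\bar F(x)}+o(1)$, and hence $\bar F(x)\le(\lambda+o(1))/n$. Since $\bar F(x+y)\le e^{-y/2}\bar F(x)$ for $y\ge0$, it follows that $x\ge z_{\lambda/n}^2-o(1)$. The last assertion uses $\bar F(x)\sim\sqrt{2/(\pi x)}\,e^{-x/2}$. ∎

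So the logarithm that [7] removed from the 2-norm bound cannot be removed from the simultaneous entrywise bound by any algorithm.

### 8.3 A single query

The equality $s_*=\bar s$ does not hold for all parameters.

**Proposition 2.** *If $\varepsilon=z_\delta=0.9$, then $\bar s=1$ but $s_*\ge2$.*

*Proof.* Suppose that one query suffices for every $n$. On symmetric matrices it is a random unit vector $\mathbf v$, independent of $A$. Let $(I,J)$ be a uniformly random pair of distinct indices.

Use (6) with $\eta=n^{-1/4}$ and $\theta\to1$. Since $v_I^2\le n^{-1/2}$ with probability tending to one, we get

$$F(\varepsilon^2)\le\mathbb EF(\varepsilon^2nv_I^2)+o(1).$$

Now $\mathbb E[nv_I^2]=1$ and $F$ is strictly concave, so $nv_I^2\to1$ in probability. Hence $|v_J|>\varepsilon|v_I|>0$ with probability tending to one.

Now take $A=\operatorname{diag}(\mathbf g)+\sigma(\mathbf e_I\mathbf e_J^T+\mathbf e_J\mathbf e_I^T)$, with a random sign $\sigma$ and $\mathbf g\sim N(0,\tau^2I_n)$. Reverse $\sigma$, add $2\sigma v_J/v_I$ to $g_I$, and add $2\sigma v_I/v_J$ to $g_J$. This leaves $A\mathbf v$ unchanged and moves $A_{II}$ by more than $2\varepsilon$, so the algorithm fails in entry $I$ on at least one of the two matrices.

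As $\tau\to\infty$, the transformation changes the law of $A$ by a vanishing amount in total variation. The worst-case failure probability is therefore at least $\frac12-o(1)$. But $\delta=\bar F(0.81)<0.37$, a contradiction. ∎

## 9 Conclusion

### 9.1 Summary

The row-dependent bounds of [3] can be lowered to within two queries of $\lceil z_\delta^2/\varepsilon^2\rceil$, and no dimension-independent bound can go below that number. In the three ranges of Theorem 1 it is attained exactly. There, adaptivity, access to the transpose and positive definiteness do not save a single query in the worst case. In cases (a) and (b), an optimal method is obtained by normalising the rows of a Gaussian query matrix.

### 9.2 Future Work

1. Outside cases (a)–(c) we determine $s_*$ only to within two queries. Closing this gap requires an explicit $s_0$ and a treatment of very small $s$.
2. The bounds of Corollary 1 differ by a bounded amount as $n\to\infty$. It is open whether $\delta$ can be replaced by $\lambda$ in the upper bound.
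3. Our lower bound is sharp when $n$ is large relative to $s$. The exact cost when $s$ is a fixed fraction of $n$ remains to be found.
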